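# Pareto spectra of random matrices: the effect of skewness

Claude

*Autonomous unpublished manuscript*

**Abstract** Experiments by Pinto da Costa and Seeger indicate that an $n\times n$ matrix with independent centered uniform or normal entries has about $c\sqrt n$ Pareto eigenvalues on average. We show that this square-root law does not extend to any neighborhood of the normal distribution. For standardized entries whose Laplace transform is close enough to the normal one, the expected number of Pareto eigenvalues has order $n^{1/4}$, $n^{1/2}$ or $n^{1/4}e^{c\sqrt n}$, according as the third moment is positive, zero or negative. An explicit asymptotic equivalent is obtained in each case. Without the closeness hypothesis, the expectation can exceed $(2-\varepsilon)^n$, even for a finite mixture of normal laws with zero mean and zero third moment.

**Keywords** Complementarity conditions · Pareto eigenvalues · Random matrices · Skewness

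## 1 Introduction

The subject of this paper is the average number of solutions to an eigenvalue problem constrained by the nonnegative orthant. Vector inequalities are understood componentwise. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_p$ denotes the Schatten $p$-norm. Given a real $n\times n$ matrix $A$, consider:

**Problem 1** Find $\lambda\in\mathbb R$ and $x\in\mathbb R^n\setminus\{0\}$ with $0\le x\perp Ax-\lambda x\ge0$.

Such a number $\lambda$ is a Pareto eigenvalue of $A$. Throughout, the entries of $A$ are independent copies of a random variable $X$ that has a density, and
$$\mathcal E_n(X)=\text{expected number of Pareto eigenvalues of }A.$$
We recall how Pareto eigenvalues are counted. The principal submatrix indexed by $J$ is written $A^J$.

**Lemma 1** (Cf. [1, 8]) *A real number $\lambda$ is a Pareto eigenvalue of $A$ if and only if it is produced by a nonempty index set $J$, in the sense that some $x\in\mathbb R^J$ satisfies*
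$$x>0,\qquad A^Jx=\lambda x,\qquad \sum_{j\in J}A_{ij}x_j\ge0\quad\forall i\notin J.$$
*Almost surely, all principal submatrices have simple nonzero eigenvalues and no two of them share an eigenvalue.*

*Proof* For the first assertion, let $J$ be the support of the eigenvector. For the second, the relevant determinants, discriminants and resultants are nonzero polynomials in $A$. For the resultant attached to $I\not\subset J$, take a cyclic permutation matrix on $I$ and zeros elsewhere. Then $A^I$ is invertible and $A^J$ is nilpotent. □

In particular, there are at most $n2^{n-1}$ Pareto eigenvalues. The worst case is known to be exponential, see [7, 9] and, for small orders, [1].

The average case was examined by Pinto da Costa and Seeger [7, Sect. 2.4]. From simulations up to $n=20$ they conjectured that $\mathcal E_n\approx c\sqrt n$ for the uniform law on $[-1,1]$, and they reported similar figures for the normal law. They attributed the slow growth to the presence of negative entries and to the scarcity of real eigenvalues. Indeed, a matrix with standard normal entries has about $\sqrt{2n/\pi}$ real eigenvalues on average [3]. Tao and Vu [10] extended this to light-tailed entries matching four normal moments. We are not aware of an earlier asymptotic result on $\mathcal E_n(X)$ for a centered nonsymmetric law.

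We determine how far the square-root law extends in a neighborhood of the normal law, which is specified in Definition 1. In that neighborhood it holds if and only if $E[X^3]=0$.

## 2 Three growth regimes

**Definition 1** A random variable $X$ with mean $0$ and variance $1$ is *$\delta$-near-normal* if
$$F(z)=e^{-z^2/2}E[e^{zX}]\quad\text{satisfies}\quad |F(z)|\le e^{\delta|z|^2}\quad\forall z\in\mathbb C. \tag{1}$$
We write $\kappa=E[X^3]$ and $\kappa_4=E[X^4]-3$.

For $\delta<1/2$, inverting the Laplace transform shows that $X$ has a continuous density $f(y)=O(e^{-(1/2-\delta)y^2})$.

**Theorem 1** *There is an absolute constant $\delta_0>0$ such that the following holds for each fixed $\delta_0$-near-normal variable $X$, as $n\to\infty$.*

(a) *If $\kappa>0$, then* $\displaystyle \mathcal E_n(X)\sim\sqrt{\frac{\pi}{2\kappa}}\,\Big(\frac n2\Big)^{1/4}$.

(b) *If $\kappa=0$, then* $\displaystyle \mathcal E_n(X)\sim2\sqrt{n/\pi}$.

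(c) *If $\kappa<0$, then*
$$\mathcal E_n(X)\sim\sqrt{\frac{\pi}{2|\kappa|}}\,\Big(\frac n2\Big)^{1/4}\exp\Big(\frac{2|\kappa|}{3\pi}\sqrt{2n}+\frac{3\pi-19}{9\pi^2}\,\kappa^2\Big).$$

*Example 1* Let $X_0$ equal $2$ with probability $1/5$ and $-1/2$ otherwise. Let $\gamma$ be an independent standard normal variable, and put $X=\sqrt{1-\epsilon^2}\,\gamma+\epsilon X_0$. Then $F(z)=e^{-\epsilon^2z^2/2}E[e^{\epsilon zX_0}]$. By Hoeffding's lemma, $X$ and $-X$ satisfy (1) with $\delta=5\epsilon^2/2$. Moreover, $\kappa=3\epsilon^3/2$.

For every small $\epsilon>0$, the matrix $A$ thus has of the order of $n^{1/4}$ Pareto eigenvalues on average, whereas the average for $-A$ exceeds every power of $n$. Yet corresponding principal submatrices of $A$ and $-A$ have the same number of real eigenvalues.

The smallness of $\delta$ cannot be dropped. A standardized finite mixture of normal laws always satisfies (1) for some $\delta$, and such mixtures come arbitrarily close to the worst-case exponential rate.

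**Theorem 2** *For each $\varepsilon\in(0,1)$ there is a finite mixture $X$ of normal laws, with mean $0$, variance $1$ and $\kappa=0$, such that $\mathcal E_n(X)\ge(2-\varepsilon)^n$ for all large $n$.*

*Remark 1* Both laws tested in [7] are symmetric. For a symmetric law, Lemma 1 and conjugation by diagonal sign matrices give $\mathcal E_n=2^{1-n}\sum_k\binom nkE_k$, where $E_k$ is the expected number of real eigenvalues in order $k$. The normal case of (b) therefore follows at once from [3]. This reduction is unavailable for nonsymmetric laws.

The difficulty in Theorem 1 is that a given index set produces a Pareto eigenvalue with exponentially small probability, so relative estimates are needed. We integrate over eigenpairs, as in [3, 4]. The absolute value of the Jacobian is removed by using the alternating signs of the characteristic polynomial, an idea borrowed from the spin variables of Tribe and Zaboronski [11]. This leads to averages of two characteristic polynomials, which are classical for normal entries [2, 11]. The main work is to evaluate these averages for non-normal entries under the eigenvector constraints.

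## 3 An integral formula for the expected cardinality

In Sects. 3 and 4, $X$ satisfies (1) with $\delta\le1/32$. The letters $C,c$ denote positive absolute constants, and
$$a=\sqrt{2/\pi},\qquad N=n/2.$$
For a positive unit vector $x\in\mathbb R^k$ and independent copies $X_j$ of $X$, put
$$P(x)=\mathrm{Prob}\Big[\sum_jx_jX_j\ge0\Big],\qquad S_p=\sum_jx_j^p.$$

### 3.1 Introducing the parameters

For $m\in\{1,2\}$ we define a finite measure $\nu_m$ on the following parameters.

- An integer $k\in\{m,\dots,n\}$, with weight $\binom nk2^{-n}$.
- Vectors $\xi_i=(g_i,h_i,\gamma_i,\gamma_i')$, $1\le i\le k$, all of whose components are independent. Each $g_i$ is the modulus of a standard normal variable, and the other components are standard normal. Gram–Schmidt orthonormalization of $g,h\in\mathbb R^k$ gives $x,u$.
- If $m=1$, a real number $\lambda$, weighted on each half-line by the chi density with $k$ degrees of freedom. We put $W=x$, $\Gamma=\gamma$, $T=\Lambda=\lambda$ and $s=\mu=r=w=0$.
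- If $m=2$, numbers $\lambda,\mu\in\mathbb R$ and $s,r>0$. With $\lambda'=\lambda+s\,\mathrm{sign}\,\lambda$ and $\rho=r+\lambda\lambda'$, their weight is
$$a\cdot se^{-s^2/2}\cdot\frac{e^{-\mu^2/2}}{\sqrt{2\pi}}\cdot\frac{\rho^{k-2}e^{-\rho}}{(k-2)!}. \tag{2}$$
We put $W=[x,u]$, $\Gamma=[\gamma,\gamma']$, $w=r/\rho^2$ and
$$T=\begin{bmatrix}\lambda&\mu\\0&\lambda'\end{bmatrix},\qquad \Lambda=\begin{bmatrix}\lambda&\sqrt r\\-\sqrt r&\lambda'\end{bmatrix}.$$

In both cases, let
$$R=\Lambda^{-1},\qquad \Pi=I-WW^T,\qquad Z=(z_{ij})=(WT+\mathrm i\Gamma)W^T.$$
For a $k\times k$ matrix $Y$, put $\hat Y=Y$ if $m=1$ and $\hat Y=\mathrm{diag}(Y,Y^T)$ if $m=2$. Define
$$K(Y)=(R\otimes\Pi)\hat Y,\qquad \Delta(Y)=\det(I-K(Y)).$$
Finally, let $\mathcal L_Z$ be the linear functional on polynomials in $Y$ that sends $\prod_{i,j}Y_{ij}^{p_{ij}}$ to $\prod_{i,j}F^{(p_{ij})}(z_{ij})$. The products run over all pairs $(i,j)$.

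### 3.2 The formula

**Proposition 1** *One has*
$$\mathcal E_n(X)=\int\Phi\,d\nu_1+\int\Phi\,d\nu_2,\qquad \Phi=(2P(x))^{n-k}\,\mathcal L_Z\Delta.$$

*Proof* By Lemma 1 and the independence of the rows,
$$\mathcal E_n(X)=\sum_{k=1}^n\binom nkE\sum_{(\lambda,x)}P(x)^{n-k}. \tag{3}$$
The inner sum runs over the real eigenpairs of a $k\times k$ principal submatrix $B$ for which $x$ is a positive unit vector.

Let $\chi(y)=\det(yI-B)$ and $\varepsilon(\lambda)=\mathrm{sign}\,\chi'(\lambda)$. Say that $\lambda'$ is *beyond* $\lambda$ if $\lambda'/\lambda>1$. If $j$ real eigenvalues lie beyond $\lambda$, then $(\mathrm{sign}\,\lambda)^{k-1}\varepsilon(\lambda)=(-1)^j$. Since $\varepsilon$ alternates along the real spectrum,
$$1=(\mathrm{sign}\,\lambda)^{k-1}\varepsilon(\lambda)-2\sum_{\lambda'\text{ beyond }\lambda}\varepsilon(\lambda)\varepsilon(\lambda'). \tag{4}$$
Insert (4) into (3). Its two terms will give $m=1$ and $m=2$, respectively.

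Parametrize $B$ by $(W,T,BV)$, where $BW=WT$ and the columns of $V$ complete those of $W$ to an orthonormal basis. Put $B_\perp=V^TBV$ and
$$D(B)=\begin{cases}\det(\lambda I-B_\perp)&\text{if }m=1,\\ \det(\lambda I-B_\perp)\det(\lambda'I-B_\perp)&\text{if }m=2.\end{cases}$$
For $m=1$, the Jacobian with respect to surface measure for $x$ is $|D(B)|$, see [3]. Applying this change of variables again on $x^\perp$ gives the Jacobian $s|D(B)|$ for $m=2$. The two choices $\pm u$ account for the factor $2$ in (4). Furthermore, $\mathrm{sign}\,D(B)$ equals $\varepsilon(\lambda)$ for $m=1$ and $-\varepsilon(\lambda)\varepsilon(\lambda')$ for $m=2$. The absolute values therefore disappear, and we must compute $\mathcal I(WT)$, where
$$\mathcal I(S)=\int_{BW=S}D(B)\prod_{i,j}f(B_{ij})\,d(BV).$$

For a polynomial $q$ and a standard normal variable $\gamma$, Leibniz's rule gives
$$E[q(X)e^{zX}]=e^{z^2/2}\sum_{l\ge0}\frac{F^{(l)}(z)}{l!}E[q^{(l)}(\gamma+z)].$$
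Apply this to each entry of $B$, and note that $D(B+\Theta W^T)=D(B)$. The Laplace transform of $\mathcal I$ at $\Theta\in\mathbb C^{k\times m}$ is found to be
$$e^{\mathrm{tr}(\Theta^T\Theta)/2}\,\mathcal L_{\Theta W^T}\tilde D,\qquad \tilde D(Y)=E[D(G+Y)],$$
where $G$ has independent standard normal entries. By (1) and Cauchy's estimates, this transform has Gaussian decay in imaginary directions. Inversion along $\Theta=WT+\mathrm i\Gamma$ gives
$$\mathcal I(WT)=(2\pi)^{-km/2}e^{-\|T\|_2^2/2}\,E_\Gamma[\mathcal L_Z\tilde D].$$

For $m=1$, multilinearity yields $\tilde D=\lambda^{k-1}\Delta$. For $m=2$ we use the identity
$$E[\det(M_1-G_\perp)\det(M_2-G_\perp)]=\int_0^\infty e^{-r}\det(rI+M_1M_2^T)\,dr.$$
By expansion in minors, both sides equal $\sum_{|I|=|J|}(k-2-|I|)!\,\det(M_1)_{IJ}\det(M_2)_{IJ}$. Taking $M_1=\lambda I-Y_\perp$ and $M_2=\lambda'I-Y_\perp$, we get
$$\tilde D(Y)=\int_0^\infty e^{-r}\det\big(\Lambda\otimes I-\mathrm{diag}(Y_\perp,Y_\perp^T)\big)\,dr=\int_0^\infty e^{-r}\rho^{k-2}\Delta(Y)\,dr.$$

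It remains to collect the constants. The positive part of the sphere $\mathbb S^{k-1}$ has area $2^{-k}|\mathbb S^{k-1}|$, and $2^{-k}P^{n-k}=2^{-n}(2P)^{n-k}$. For $m=1$, the number $|\mathbb S^{k-1}|(2\pi)^{-k/2}$ is the normalizing constant of the chi density. For $m=2$, the identities
$$|\mathbb S^{k-1}||\mathbb S^{k-2}|=\frac{2(2\pi)^{k-1}}{(k-2)!},\qquad \frac{\lambda^2+\lambda'^2}2+r=\frac{s^2}2+\rho$$
give (2). □

## 4 Asymptotic analysis

We use two standard tools.

- Gaussian concentration [6]: if $\phi$ is a real $L$-Lipschitz function of a standard normal vector, then $E[e^{y(\phi-E\phi)}]\le e^{y^2L^2/2}$ for all real $y$.
- Latała's inequality [5]: a real matrix $Y$ with independent centered entries satisfies
$$E\|Y\|\le C\Big[\max_i\Big(\sum_jEY_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_iEY_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}EY_{ij}^4\Big)^{1/4}\Big].$$

### 4.1 Discarding the atypical parameters

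Let $\sigma_1,\dots,\sigma_m$ be the singular values of $\Lambda$, and put
$$M=\prod_{l=1}^m\max\Big\{1,\frac{\sqrt k}{2\sigma_l}\Big\}^{k-m},\qquad \psi(y)=\min\{y^2,y^3\}.$$

**Lemma 2** *For all values of the parameters,*
$$|\Phi|\le M\exp\Big(C\delta\Big[nS_3+\sum_{i,j}\psi\big(|z_{ij}|+4/\sqrt k\big)\Big]\Big).$$

*Proof* Write $F(z)=1+\sum_{p\ge3}c_pz^p$ and $F^*(y)=1+\sum_{p\ge3}|c_p|y^p$. Cauchy's estimates on the circle of radius $\max\{\delta^{-1/2},2y\}$ give
$$\log F^*(y)\le8\delta\,\psi(y)\qquad\forall y\ge0. \tag{5}$$
Fourier inversion gives
$$2P(x)-1=\frac2\pi\int_0^\infty e^{-y^2/2}\,\mathrm{Im}\prod_jF(\mathrm iyx_j)\,\frac{dy}y. \tag{6}$$
By (5), the product differs from $1$ by at most $8\delta S_3y^3e^{8\delta y^2}$. Hence $|2P(x)-1|\le C\delta S_3$.

Expand $\Delta$ in the entries of $\hat Y$. Each set of $p$ positions occurs at most once, and its coefficient is, up to sign, a minor of order $p$ of $R\otimes\Pi$. Such a minor is bounded by the product of the $p$ largest singular values, hence by $M\epsilon^p$ with $\epsilon=2/\sqrt k$. Each $Y_{ij}$ occupies at most two positions. Therefore
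$$|\mathcal L_Z\Delta|\le M\prod_{i,j}\big(|F|+2\epsilon|F'|+\epsilon^2|F''|\big)(z_{ij})\le M\prod_{i,j}F^*(|z_{ij}|+2\epsilon),$$
and (5) completes the proof. □

Write $\langle v\rangle=k^{-1}\sum_iv_i$, products of vectors being taken componentwise. Let $\mathcal G_0$ be the set of parameters such that
$$|k-N|\le \tfrac n4,\qquad |\sigma_l-\sqrt k|\le\tfrac12\sqrt k\quad\forall l,\qquad |\mu|\le\sqrt k,$$
$$\langle g^2\rangle,\langle h^2\rangle,\langle\gamma^2\rangle,\langle\gamma'^2\rangle\in[\tfrac12,2],\qquad |\langle gh\rangle|\le\tfrac14.$$
Let $\mathcal G$ be the subset where also $\sum_i\|\xi_i\|^4\le81k$. With $\alpha_i=1+\|\xi_i\|$, one has on $\mathcal G_0$
$$M=1,\quad \|R\|\le\frac2{\sqrt k},\quad x_i\le\frac{C\alpha_i}{\sqrt k},\quad |z_{ij}|\le\frac{C\alpha_i\alpha_j}{\sqrt k},\quad \sum_i\alpha_i^2\le Ck. \tag{7}$$
On $\mathcal G$ one has in addition
$$\sum_i\alpha_i^4\le Ck,\qquad \max_i\alpha_i\le4k^{1/4},\qquad \max_{i,j}|z_{ij}|\le C. \tag{8}$$

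**Lemma 3** *If $\delta$ is below a suitable absolute constant, then $\int_{\mathcal G^c}|\Phi|\,d\nu_m\to0$ for $m=1,2$.*

*Proof* Let $\bar\nu=M\nu_m$. For $m=2$ one has $\sigma_1\sigma_2=\rho$ and $\sigma_1^2+\sigma_2^2=s^2+2\rho$. For both values of $m$, the weight of the scalar parameters thus contains the factor $\prod_l\sigma_l^{k-m}e^{-\sigma_l^2/2}$. Now use Stirling's formula and the inequality
$$\log\max\{y,\tfrac12\}+\frac{1-y^2}2\le-\frac{(y-1)^2}6\qquad\forall y\ge0.$$
They show that the corresponding weight for $\bar\nu$ is at most
$$Ck^C(1+s)\exp\Big(-\frac16\sum_l(\sigma_l-\sqrt k)^2-\frac{\mu^2}2\Big).$$
Together with Chernoff bounds for $k$ and for the quadratic means, this gives $\bar\nu(\mathcal G_0^c)\le Ce^{-cn}$.

Since $\|Z\|_2^2=\|T\|_2^2+\|\Gamma\|_2^2$, Lemma 2 implies
$$|\Phi|/M\le\exp\Big(C\delta\Big[n+\sum_l\sigma_l^2+\mu^2+\|\Gamma\|_2^2\Big]\Big).$$
For small $\delta$ it follows that $\int(|\Phi|/M)^2d\bar\nu\le Cn^Ce^{C\delta n}$. The Cauchy–Schwarz inequality disposes of $\mathcal G_0^c$.

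On $\mathcal G_0$, combine Lemma 2 and (7) with
$$\min\{1,\alpha_i\alpha_j/\sqrt k\}\le\min\{1,\alpha_i^2/\sqrt k\}+\min\{1,\alpha_j^2/\sqrt k\}.$$
This gives
$$|\Phi|^2\le\prod_i\exp\big(C\delta\min\{\alpha_i^2,\alpha_i^4/\sqrt k\}\big).$$
The factors are independent, and for small $\delta$ each has mean at most $1+C\delta/\sqrt k$. Thus $\int_{\mathcal G_0}|\Phi|^2d\nu_m\le Cn^Ce^{C\delta\sqrt n}$.

The function $(\sum_i\|\xi_i\|^4)^{1/4}$ is $1$-Lipschitz and has mean at most $(24k)^{1/4}$. Concentration gives $\nu_m(\mathcal G_0\setminus\mathcal G)\le Cn^Ce^{-c\sqrt n}$. A second application of Cauchy–Schwarz finishes the proof. □

We now fix $\delta=\delta_0$ so small that Lemma 3 holds and that $|F-1|\le1/2$ on the centered disc whose radius is twice the last constant in (8). This is possible by (5). On that disc, $\ell=\log F$ is bounded and analytic, with
$$\ell(z)=\frac\kappa6z^3+\frac{\kappa_4}{24}z^4+O(|z|^5). \tag{9}$$

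### 4.2 Expanding the integrand

All estimates in this subsection are uniform on $\mathcal G$ as $n\to\infty$. Put $v_{ij}=\ell''(z_{ij})$. Let $\vartheta=\sqrt{r/k}$ if $\kappa\ne0$, and $\vartheta=0$ if $\kappa=0$. Note that $\vartheta\le C$ and $w\le4/k$.

**Lemma 4** *On $\mathcal G$,*
$$\mathcal L_Z\Delta=\exp\Big(\sum_{i,j}\ell(z_{ij})+w\sum_{i,j}v_{ij}+O(\vartheta)+o(1)\Big).$$

*Proof* Let $\omega=(\omega_{ij})$ have independent standard normal entries. With any choice of square roots, put
$$Y^0_{ij}=\ell'(z_{ij}),\qquad Y^1_{ij}=\sqrt{v_{ij}}\,\omega_{ij},\qquad Y=Y^0+Y^1.$$
The first two moments of $Y_{ij}$ are $F'/F$ and $F''/F$ evaluated at $z_{ij}$. As $\Delta$ has degree at most two in each variable,
$$\mathcal L_Z\Delta=e^{\sum\ell(z_{ij})}\,E[\Delta(Y)].$$
In this proof, expectations refer to $\omega$ only.

*Step 1: Size of $Y$.* By (7) and (9),
$$|Y^0_{ij}|\le C\alpha_i^2\alpha_j^2/k,\qquad |v_{ij}|\le C\alpha_i\alpha_j/\sqrt k.$$
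It follows from (8) that $\|Y^0\|_2$, $\sum_i|Y^0_{ii}|$ and $\max|v_{ij}|$ are bounded, and that
$$\sum_i|v_{ii}|\le C\sqrt k,\qquad \sum_{i,j}|v_{ij}|\le Ck^{3/2},\qquad \sum_{i,j}|v_{ij}|^2\le Ck. \tag{10}$$
The $i$-th row and column sums of $(|v_{ij}|)$ are at most $C\alpha_i\sqrt k$. Latała's inequality, applied to real and imaginary parts, gives $E\|Y^1\|\le Ck^{3/8}$.

Put $\eta=k^{-1/10}$. By concentration, the convex set $\mathcal C=\{\omega:\|Y^1\|\le\eta\sqrt k\}$ has a complement of probability at most $e^{-ck^{4/5}}$. Moreover, $|\Delta(Y)|\le e^{\|K(Y)\|_1}\le e^{C\|Y\|_2}$, and $\|Y\|_2$ is $C$-Lipschitz with mean at most $Ck^{3/4}$. Hence
$$E[|\Delta(Y)|;\mathcal C^c]\le\exp(Ck^{3/4}-ck^{4/5}). \tag{11}$$

*Step 2: Concentration of the logarithm.* Let $H=(R\otimes I)\hat Y^1$, so that $\|H\|\le2\eta$ on $\mathcal C$. At a matrix of norm $O(\eta)$, the derivative of $\log\det(I-\cdot)$ in a direction $Q$ has modulus at most
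$$|\mathrm{tr}\,Q|+C\eta\|Q\|_1. \tag{12}$$
We have
$$K(Y)-H=(R\otimes\Pi)\hat Y^0-(R\otimes WW^T)\hat Y^1.$$
The first term has trace and Frobenius norm $O(k^{-1/2})$, hence bounded trace norm. On $\mathcal C$, the second has rank at most four and norm $O(\eta)$. By (12),
$$\Delta(Y)=e^{\phi(\omega)+O(\eta)}\ \text{ on }\mathcal C,\qquad \phi(\omega)=\log\det(I-H).$$

The matrix $H$ is linear in $\omega$, with $|\mathrm{tr}\,H|\le Ck^{-1/4}\|\omega\|_2$ and $\|H\|_1\le C\|\omega\|_2$. By (12) again, $\phi$ is $C\eta$-Lipschitz on $\mathcal C$. Extend its real and imaginary parts to $C\eta$-Lipschitz functions on the whole space. Concentration gives $E|e^{\phi-E\phi}-1|^2\le C\eta^2$, whence
$$E[\Delta(Y);\mathcal C]=e^{E\phi}(1+o(1)). \tag{13}$$

*Step 3: The mean of $\phi$.* On $\mathcal C$,
$$\phi=-\sum_{p=1}^4\frac{\mathrm{tr}\,H^p}p+O(\eta\|H\|_4^4).$$
All these functions have $L^2$-norms bounded by a power of $k$, so $\mathcal C^c$ contributes $o(1)$ to their means. Wick's formula gives
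$$E\|Y^1\|_4^4\le C\sum_i\Big(\sum_j|v_{ij}|\Big)^2+C\sum_j\Big(\sum_i|v_{ij}|\Big)^2\le Ck^2. \tag{14}$$
Thus the remainder has mean $O(\eta)$. The odd traces have mean zero. Since $R_{12}R_{21}=-w$ when $m=2$,
$$E[\mathrm{tr}\,H^2]=\sum_lR_{ll}^2\sum_iv_{ii}-2w\sum_{i,j}v_{ij}=-2w\sum_{i,j}v_{ij}+o(1).$$

It remains to bound $E[\mathrm{tr}\,H^4]$. If $\kappa=0$, then $|v_{ij}|\le C\alpha_i^2\alpha_j^2/k$. The bound (14) improves to $Ck$, and $E[\mathrm{tr}\,H^4]=O(1/k)$.

If $\kappa\neq0$, note that the off-diagonal entries of $R$ are $O(\vartheta/\sqrt k)$. By Hölder's inequality and (14), deleting them changes $E[\mathrm{tr}\,H^4]$ by $O(\vartheta)$. What remains is $\sum_lR_{ll}^4\,E[\mathrm{tr}(Y^1)^4]$. This is $O(1/k)$, because Wick's formula gives $|E[\mathrm{tr}(Y^1)^4]|\le3\sum|v_{ij}|^2$.

In both cases, $E\phi=w\sum v_{ij}+O(\vartheta)+o(1)$. In particular $|E\phi|\le C\sqrt k$, so (11) is negligible compared with (13). □

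The part of the exponent that is linear in $\kappa$ is $\kappa\Psi$, where
$$\Psi=\frac16\sum_{i,j}z_{ij}^3+w\sum_{i,j}z_{ij}-\frac a6(n-k)S_3.$$

**Proposition 2** *On $\mathcal G$ and for large $n$, one has $\Phi=e^{\kappa\Psi+\Xi}$, where $|\Xi|\le C$ and*
$$\Xi=\kappa_4\Big(\frac1{24}\sum_{i,j}z_{ij}^4+\frac w2\sum_{i,j}z_{ij}^2\Big)-\frac{a^2\kappa^2}{72}(n-k)S_3^2+O\big(\vartheta+\max_{i,j}|z_{ij}|\big)+o(1).$$

*Proof* By (7) and (8), $S_3\le Ck^{-1/2}$, $S_4\le C/k$ and $S_5\le Ck^{-5/4}$. For $0<y\le\log k$, expansion (9) gives
$$\mathrm{Im}\prod_jF(\mathrm iyx_j)=-\frac{\kappa S_3}6y^3+O\big(k^{-5/4}(y^3+y^9)\big).$$
By (1), the range $y>\log k$ contributes $o(1/k)$ to (6). Hence $2P(x)=1-a\kappa S_3/6+o(1/k)$. Expand the logarithm of this expression to second order, and insert (9) and its second derivative into Lemma 4. The stated bounds follow from
$$\sum|z_{ij}|^2\le Ck,\qquad \sum|z_{ij}|^3\le C\sqrt k,\qquad \sum|z_{ij}|^4\le C.\qquad\square$$

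### 4.3 The skewness term

By (2), $\nu_2$ is the restriction of $a\,d\lambda\otimes\mathbb P$ to $\{k\ge2,\ r>0\}$. Under the probability $\mathbb P$, the integer $k$ is binomial, $s$ has density $se^{-s^2/2}$, $\mu$ is standard normal, and $\rho$ has the gamma law of shape $k-1$. Given $k$, these variables and the $\xi_i$ are independent. For $m=1$ we put $\mathbb P=\nu_1/2$, whose mass is $1-2^{-n}$. Expectations now refer to $\mathbb P$.

Put $t=\lambda/\sqrt N$. Let $U$ be the vector with components
$$\beta=\frac{k-N}{\sqrt N},\qquad \beta'=\frac{\rho-k}{\sqrt N},\qquad s,\qquad \mu,\qquad \sqrt N\big(\langle q(\xi)\rangle-E[q(\xi_1)]\big),$$
where $q$ runs over the monomials of degree at most three. When $m=1$, take $\beta'=|\lambda|-\sqrt k$ instead. The event
$$\mathcal G'=\{k\ge n/4,\ \max_i\|\xi_i\|\le3k^{1/4}\}$$
contains $\mathcal G$ and does not involve $\lambda$. The three regimes arise from the cubic
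$$b(t)=\frac{t^3-3t-2}{3\pi}=\frac{(t+1)^2(t-2)}{3\pi}.$$

**Lemma 5**

(a) *For each $L>0$, $\limsup_nE[e^{L\|U\|};\mathcal G']<\infty$.*

(b) *For $m=2$, one has $|\Psi-\sqrt N\,b(t)|\le C\|U\|$ on $\mathcal G$. For $m=1$, the same holds with $\mathrm{sign}\,\lambda$ in place of $t$.*

(c) *Let $m=2$ and $\lambda=t_n\sqrt N$, with $t_n\to t\in\{-1,1\}$. Then $\Psi-\sqrt N\,b(t_n)$ converges in law to a complex variable $\mathcal N$ whose real and imaginary parts are centered and jointly normal, and*
$$E[\mathcal N^2]=\frac{a^2(1+t)}6+a^4\Big(\frac{(3-t)^2}{72}-\frac{(1+2t)^2}9\Big). \tag{15}$$

*Proof* (a) By Hölder's inequality, it suffices to treat each component of $U$ with either sign. For $\beta,\beta',s,\mu$ the claim is standard. Let $q$ be a fixed centered polynomial of degree at most three, and let $y=L'q(\xi_1)/\sqrt k$ with $L'$ bounded. On $\{\|\xi_1\|\le3k^{1/4}\}$ one has $y=O(k^{-1/4}\alpha_1^2)$, and the integral of $y$ over this event is $O(1/k)$. Since $e^y\le1+y+y^2e^{|y|}$, the integral of $e^y$ over this event is at most $1+O(1/k)$. Independence gives the claim.

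(b) Put $\hat g=\sqrt k\,x$, $\hat h=\sqrt k\,u$, $\tau=\lambda/\sqrt k$, $\tau'=\lambda'/\sqrt k$ and
$$\zeta=\tau\hat g+\mathrm i\gamma,\qquad \zeta'=\tau'\hat h+\mu\hat g/\sqrt k+\mathrm i\gamma'.$$
Then $z_{ij}=(\zeta_i\hat g_j+\zeta_i'\hat h_j)/\sqrt k$, so that
$$\frac\Psi{\sqrt k}=\frac16\sum_{l=0}^3\binom3l\langle\zeta^{3-l}\zeta'^l\rangle\langle\hat g^{3-l}\hat h^l\rangle+kw\big(\langle\zeta\rangle\langle\hat g\rangle+\langle\zeta'\rangle\langle\hat h\rangle\big)-\frac{a(n-k)}{6k}\langle\hat g^3\rangle. \tag{16}$$
For each sign of $\lambda$, this expresses $\Psi$ as $\sqrt N\,\mathcal F(t,U/\sqrt N)$, with $\mathcal F$ independent of $n$. The function $\mathcal F$ is smooth as long as $k/N$ and $\rho/N$ are positive and the Gram matrix of $g,h$ is positive definite. On $\mathcal G$, both $(t,U/\sqrt N)$ and $(t,0)$ lie in a fixed compact convex subset of this domain. It is therefore enough to compute $\mathcal F(t,0)$.

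Set $\mu=0$ and replace the empirical moments of $\xi$ by their expectations. Since $E[g_1]=a$ and $E[g_1^3]=2a$, formula (16) becomes
$$\Psi=\frac{a^2\sqrt k}6\Big[4\tau^3-6\tau+3\tau(\tau'^2-1)+6\tau\Big(\frac k\rho-\frac{k^2\tau\tau'}{\rho^2}\Big)-\frac{2(n-k)}k\Big]. \tag{17}$$
At $k=\rho=N$ and $\tau=\tau'=t$, this equals $\sqrt N\,b(t)$. For $m=1$ the two terms involving $\tau'$ are absent. They vanish at $t=\pm1$, so the same argument applies.

(c) The vector $U$ converges in law. The limits of $\beta$, of $\beta'$ and of the block of empirical moments are independent and centered normal. The first two have variances $1/2$ and $1$. By Taylor's formula, we need only find the linear part of $\mathcal F(t,\cdot)$ at $0$ for $t=\pm1$.

The derivative in $\mu$ vanishes because of the symmetry $(h,\gamma')\mapsto(-h,-\gamma')$. By (17), the derivative in $s$ vanishes too, and $\beta,\beta'$ contribute
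$$\frac{a^2(3-t)}6\,\beta+a^2t\,\beta'. \tag{18}$$

For the empirical moments, drop the index $i$ and write $\zeta=tg+\mathrm i\gamma$ and $\zeta'=th+\mathrm i\gamma'$. At $U=0$ and $t=\pm1$, one has $w=0$, $E[\zeta^3]=-at$ and $E[\zeta\zeta'^2]=0$. Without orthonormalization, the linear part of (16) would thus be $\langle\varphi\rangle-E\varphi$, where
$$\varphi=a\Big(\frac{\zeta^3}3-\frac{1+t}6g^3+\frac{\zeta\zeta'^2}2\Big).$$
To first order, orthonormalization gives
$$\hat g=g-\tfrac12\langle g^2-1\rangle g,\qquad \hat h=h-\tfrac12\langle h^2-1\rangle h-\langle gh\rangle g.$$
Integration by parts and direct calculation yield
$$E[\varphi(g^2-1)]=E[g\partial_g\varphi]=-a^2,\qquad E[\varphi(h^2-1)]=E[h\partial_h\varphi]=a^2t,\qquad E[g\partial_h\varphi]=0.$$
The actual linear part is therefore $\langle\varphi_0\rangle$, with
$$\varphi_0=\varphi-E\varphi+\frac{a^2}2(g^2-1)-\frac{a^2t}2(h^2-1).$$
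Now $E[\zeta'^2]=E[\zeta'^4]=E[\zeta^6]=0$, $E[\zeta^3g^3]=6t$ and $E[g^6]=15$. For $t=\pm1$ this gives $E[\varphi^2]=a^2(1+t)/6$. Also, $E\varphi=-a^2(1+2t)/3$. Hence
$$E[\varphi_0^2]=\frac{a^2(1+t)}6-\frac{a^4(1+2t)^2}9-a^4.$$
Adding the limiting variance $a^4(3-t)^2/72+a^4$ of (18) proves (15). □

### 4.4 Proof of Theorem 1

Let $b_*=\max\{\kappa b(-1),\kappa b(1)\}\ge0$. By Proposition 2 and Lemma 5,
$$\int_{\mathcal G}|\Phi|\,d\nu_1=O(e^{b_*\sqrt N}).$$
For $m=2$, we have
$$\int_{\mathcal G}\Phi\,d\nu_2=a\sqrt N\int_{\mathbb R}I_n(t)\,dt,\qquad I_n(t)=E[\Phi;\,\mathcal G\cap\{r>0\}]\ \text{ at }\lambda=t\sqrt N.$$
The condition $r>0$ implies $t^2<\rho/N$, hence $|t|\le1+C\|U\|/\sqrt N$. By Lemma 5(b), the range $|t|>1$ contributes at most $Ce^{b_*\sqrt N}E[\|U\|e^{C\|U\|};\mathcal G']$. Proposition 1 and Lemmas 3 and 5 now give
$$\mathcal E_n(X)=a\sqrt N\int_{-1}^1I_n(t)\,dt+O(e^{b_*\sqrt N}),\qquad |I_n(t)|\le Ce^{\kappa\sqrt N\,b(t)}. \tag{19}$$
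Along any sequence $t_n$ with $\sqrt N(1-|t_n|)\to\infty$, the event $\mathcal G\cap\{r>0\}$ has probability tending to $1$, and $\max|z_{ij}|\to0$ in probability.

*Case $\kappa=0$.* Fix $0<|t|<1$. By the law of large numbers, in probability,
$$\sum_{i,j}z_{ij}^4\to3E[\zeta^4]+6E[\zeta^2\zeta'^2]+3E[\zeta'^4]=24(1-t^2)^2,\qquad w\sum_{i,j}z_{ij}^2\to-2(1-t^2)^2.$$
The two terms containing $\kappa_4$ cancel, so $\Xi\to0$ and $I_n(t)\to1$. Dominated convergence in (19) gives $\mathcal E_n(X)\sim2a\sqrt N$, which is (b).

*Case $\kappa\ne0$.* Put $t_*=-\mathrm{sign}\,\kappa$, so that $b_*=\kappa b(t_*)$. Substitute $t=t_*(1-yN^{-1/4})$, with $0<y<2N^{1/4}$. Then
$$\sqrt N\big(\kappa b(t)-b_*\big)=-\frac{|\kappa|\,y^2(2+t_*t)}{3\pi}.$$
This is at most $-|\kappa|y^2/(3\pi)$, and it tends to $-|\kappa|y^2/\pi$ for fixed $y$.

For fixed $y>0$, one has $r/k\to0$ and $(n-k)S_3^2\to4a^2$ in probability. The terms containing $\kappa_4$ again tend to zero. Hence $\Xi\to-a^4\kappa^2/18$. Lemma 5(a),(b) provides uniform integrability, and Lemma 5(c) gives
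$$e^{-\kappa\sqrt N\,b(t)}I_n(t)\to e^{\kappa^2q_*},\qquad q_*=\frac12E[\mathcal N^2]-\frac{a^4}{18}.$$
By dominated convergence in (19),
$$\mathcal E_n(X)\sim aN^{1/4}e^{b_*\sqrt N+\kappa^2q_*}\int_0^\infty e^{-|\kappa|y^2/\pi}dy=\sqrt{\frac\pi{2|\kappa|}}\,N^{1/4}e^{b_*\sqrt N+\kappa^2q_*}.$$
If $\kappa>0$, then $b_*=0$, and (15) at $t=-1$ gives $q_*=0$. If $\kappa<0$, then $b_*=4|\kappa|/(3\pi)$, and (15) at $t=1$ gives
$$q_*=\frac{a^2}6-\frac{19a^4}{36}=\frac{3\pi-19}{9\pi^2}.$$
This proves (a) and (c). □

## 5 Exponential growth far from the normal law

The construction uses entries that are positive with high probability, together with a rare wide component that lets one diagonal entry be large.

*Proof of Theorem 2* Multiplying $X$ by a positive constant does not change $\mathcal E_n(X)$, so we need not normalize the variance.

Fix $\theta\in(0,1)$. The convex hull of $\{(y,y^3):y\in\mathbb R\}$ is the whole plane. Hence there is a finitely supported variable $X_0$ with
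$$\mathrm{Prob}[X_0=1]\ge1-\theta,\qquad E[X_0]=E[X_0^3]=0.$$
Choose $\sigma>0$ so that the normal density $f_0$ with mean $1$ and variance $\sigma^2$ satisfies $\int_0^2f_0\ge1-\theta$. Let $\gamma$ be an independent standard normal variable, and let $\Sigma\ge\theta^{-1/2}$. Take for $X$ the mixture of $X_0+\sigma\gamma$ and $\Sigma\gamma$ with weights $1-\Sigma^{-2}$ and $\Sigma^{-2}$. Its first and third moments vanish, and its density satisfies
$$f\ge(1-\theta)^2f_0,\qquad f(y)\ge c_\Sigma\,e^{-y^2/(2\Sigma^2)} \tag{20}$$
with $c_\Sigma>0$.

In this proof, $C$ may depend on $\theta,X_0,\sigma$, but not on $\Sigma$ or on the large number $L$ introduced below. Let $A'$ be $A$ with its first column replaced by zero. For centered entries with finite fourth moment, $\|A\|/\sqrt n\to2\sqrt{\mathrm{Var}\,X}$ almost surely [12]. Since $\mathrm{Var}\,X\le C$, one has $\|A'\|\le C\sqrt n$ with probability at least $1/2$ for large $n$. Condition on such an $A'$.

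Fix an index set $J\ni1$, and let $P_J$ be the corresponding coordinate projection. On the box $\Omega=(L\sqrt n,L\sqrt n+1)\times(0,2)^{n-1}$, define
$$\varphi(v)=v-A'P_Jv/v_1.$$
If the first column of $A$ equals $\varphi(v)$, then $x=P_Jv/v_1$ satisfies $Ax=v$. Hence $Ax-v_1x=v-P_Jv\ge0$, and $J$ produces the Pareto eigenvalue $v_1$.

On $\Omega$ one has $\|\varphi(v)-v\|\le C\sqrt n/L$ and $\|D\varphi(v)-I\|\le C/L$. For large $L$, the map $\varphi$ is therefore injective, with Jacobian at least $e^{-Cn/L}$. Moreover,
$$|\varphi_1(v)|\le2L\sqrt n,\qquad \prod_{i\ge2}f_0(\varphi_i(v))\ge e^{-Cn/L}\prod_{i\ge2}f_0(v_i).$$
By (20), the first column lies in $\varphi(\Omega)$ with conditional probability at least
$$c_\Sigma(1-\theta)^{3n}\exp\big(-Cn/L-2L^2n/\Sigma^2\big).$$
There are $2^{n-1}$ choices of $J$, and by Lemma 1 they almost surely produce distinct eigenvalues. Thus, for large $n$,
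$$\mathcal E_n(X)\ge\frac{c_\Sigma}4\Big[2(1-\theta)^3e^{-C/L-2L^2/\Sigma^2}\Big]^n.$$
Choose $\theta$ small, then $L$ large, and then $\Sigma$ large, so that the bracket exceeds $2-\varepsilon$. □

## 6 By way of conclusion

Near the normal law, the square-root behavior observed in [7] is the borderline between growth of order $n^{1/4}$ and growth faster than any polynomial. The sign of the third moment decides between the two. Far from the normal law, even a vanishing third moment is compatible with exponential growth at a rate arbitrarily close to $2$.

We have not computed $\delta_0$. Theorem 1 does not cover the uniform law, for which Remark 1 reduces the question to counting ordinary real eigenvalues. Finally, the theorems concern expectations only, and they do not determine the size of the Pareto spectrum of a typical matrix.
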